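\documentclass[12pt,journal,draftclsnofoot,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=0.82in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Equilibrium Characterization in the Two-user Multi-carrier Power Control Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Haddad, Wiecek, Habachi and Hayel determined the Stackelberg equilibrium of a game in which two transmitters, with a common S-shaped efficiency function and no peak power constraint, divide their power among $K\ge2$ carriers to maximize energy efficiency. We give a short, self-contained proof of their full characterization, including the case in which no equilibrium exists. A user's utility is an average of its goodput-to-power ratios on the individual carriers. Once the follower responds optimally, each ratio of the leader can be bounded in terms of its power on that carrier alone. Optimality is then verified directly, with no preliminary reduction to single-carrier strategies. The equality cases give conditions for uniqueness and for spectrum orthogonalization. Under independent Rayleigh fading, the users share a carrier with probability $\mathcal O(K^{-1-2\gamma^*})$, where $\gamma^*$ is the energy-optimal SINR. The earlier bound was $\mathcal O(K^{-1-\gamma^*})$.
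\end{abstract}

\section{Introduction}

A battery-powered transmitter cares about the number of bits it delivers per Joule. When two such transmitters have access to the same carriers, the choice made by one changes the interference seen by the other. If they decide in turn, as primary and secondary users do, the result is a Stackelberg game. When both prefer the same carrier, the leader can share it, transmit strongly enough to drive the follower away, or move elsewhere. The main theorem of Haddad, Wiecek, Habachi and Hayel \cite[Prop.~3]{HWHH} says which choice is made, at which powers, and when the leader has no optimal choice.

\section*{Contributions}

We prove that theorem under its original assumptions by checking one bound on each carrier. The argument rests on the following observation. If the leader's power on the follower's best carrier is below a threshold, then the follower's response is forced, \emph{whatever the leader does on the other carriers}. In every other situation we simply discard the follower's interference. The resulting bounds hold for all power vectors of the leader, and the proposed equilibria attain them.

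The reduction to each user's two best carriers \cite[Prop.~2]{HWHH} thus becomes a consequence of the theorem, and is no longer a step in its proof. The same bounds give the non-existence criterion \cite[Prop.~4]{HWHH} and the orthogonalization result \cite[Prop.~5]{HWHH}. One further integral sharpens the probability and spectral efficiency bounds of \cite[Props.~6 and~10]{HWHH} for independent Rayleigh fading. We do not revisit the comparisons with the simultaneous-move game.

\section*{Related Literature and Novelty of the Work}

The utility is due to Goodman and Mandayam \cite{GM}, and Rodriguez \cite{Rod} studied the ratio $f(x)/x$ for S-shaped $f$. Meshkati \emph{et al.} \cite{MCPS} found a user's best response on several carriers. Lasaulce \emph{et al.} \cite{LHED} solved the hierarchical game on one carrier. We borrow their expression of the leader's utility as a function of its SINR, which they use to compare payoffs \cite[proof of Prop.~4]{LHED}. The power threshold that displaces the follower appears, for two carriers, in Haddad, Hayel and Habachi \cite{HHH}. A related model with several followers is treated in \cite{Het} under extra assumptions on $f$.

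The closest work is \cite{HWHH}, whose proof is the only one we know for the full statement. It quotes the best response from \cite{MCPS} and proves an inequality for ratios of sums by induction. It then switches off all but one of the leader's carriers, an operation that can change the follower's response. Finally it optimizes over the remaining transmit power by differentiating through that response. Our averaging identity expresses the same elementary fact as their inequality. What is new is to combine it with bounds that are valid for an arbitrary action of the leader. We never modify that action or differentiate the follower's response.

Sections~\ref{sec:model} and~\ref{sec:game} describe the model and the game. Section~\ref{sec:char} states the characterization, Section~\ref{sec:perf} gives its consequences, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix; its first two parts make up the whole proof of the main result.

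\section{Energy Efficient Wireless Network Model}\label{sec:model}

User $1$ is the leader and user $2$ is the follower. There are $K\ge2$ carriers, each with noise power $\sigma^2>0$. User $n$ has a rate $R_n>0$ and channel gains $g_n^k>0$, and chooses a nonzero power vector $\mathbf p_n\in[0,\infty)^K$. We describe actions by the received signal-to-noise ratios
\[
x_k=g_1^kp_1^k/\sigma^2,\qquad y_k=g_2^kp_2^k/\sigma^2 .
\]
The signal-to-interference-plus-noise ratios (SINRs) and the utilities are
\[
\gamma_1^k=\frac{x_k}{1+y_k},\qquad \gamma_2^k=\frac{y_k}{1+x_k},\qquad
u_n=\frac{R_n\sum_k f(\gamma_n^k)}{\sum_k p_n^k}.
\]

As in \cite{HWHH}, the efficiency function $f$ is differentiable and strictly increasing on $[0,\infty)$, with $f(0)=0$. It is S-shaped (convex, then concave), and $xf'(x)=f(x)$ has a unique positive root $\gamma^*$. Put
\[
\eta(x)=f(x)/x,\qquad \eta(0)=f'(0),\qquad \eta^*=\eta(\gamma^*).
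\]
We use the S-shape only through the standard fact \cite{Rod} that $\eta$ increases strictly on $[0,\gamma^*]$ and decreases strictly on $[\gamma^*,\infty)$.\footnote{The function $xf'(x)-f(x)$, which equals $x^2\eta'(x)$ for $x>0$, is nondecreasing where $f$ is convex and nonincreasing where $f$ is concave. Its only zeros are $0$ and $\gamma^*$. Hence it is positive between them and negative beyond $\gamma^*$.}

For a carrier with $p_n^k>0$, call $\rho_n^k=R_nf(\gamma_n^k)/p_n^k$ its \emph{yield} for user $n$. The utility is an average of yields with positive weights:
\begin{equation}\label{eq:avg}
u_n=\sum_{k:\,p_n^k>0}\frac{p_n^k}{\sum_l p_n^l}\,\rho_n^k .
\end{equation}
With $a_k=R_1g_1^k/\sigma^2$, the definitions give
\begin{align}
\rho_1^k&=a_k\,\frac{f(\gamma_1^k)}{x_k}\le a_k\,\eta(x_k),\quad\text{with equality if and only if }y_k=0,\label{eq:r1}\\
\rho_2^k&=\frac{R_2}{\sigma^2}\,\frac{g_2^k}{1+x_k}\,\eta(\gamma_2^k).\label{eq:r2}
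\end{align}

\section{The game theoretic formulation}\label{sec:game}

Call a pair $(\mathbf p_1,\mathbf p_2)$ \emph{admissible} if $\mathbf p_2$ maximizes $u_2(\mathbf p_1,\cdot)$. A \emph{response rule} $\overline p_2$ selects one such best response for every $\mathbf p_1$.

\begin{definition}
A pair $(\mathbf p_1,\mathbf p_2)$ is a Stackelberg equilibrium if, for some response rule $\overline p_2$, the action $\mathbf p_1$ maximizes $\mathbf q\mapsto u_1(\mathbf q,\overline p_2(\mathbf q))$ and $\mathbf p_2=\overline p_2(\mathbf p_1)$.
\end{definition}

In particular, an admissible pair that maximizes $u_1$ over all admissible pairs is an equilibrium. An admissible pair that comes within $\epsilon$ of the supremum is called an \emph{$\epsilon$-equilibrium}.

\section{Characterization of the Stackelberg equilibrium}\label{sec:char}

Let $B_n$ and $S_n$ be the carriers with the largest and second largest gain for user $n$, with ties broken arbitrarily. Set
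\[
B=B_2,\qquad \hat\gamma=g_2^{B_2}/g_2^{S_2}-1 .
\]
We write $[k,z]$ for the action of user $n$ that puts power $z\sigma^2/g_n^k$ on carrier $k$ and none elsewhere.

We begin with the follower. The first assertion below is from \cite{MCPS}.

\begin{prop}\label{prop:follower}
An action of the follower is a best response if and only if every carrier $k$ that it uses maximizes $g_2^k/(1+x_k)$ and has $y_k=\gamma^*(1+x_k)$. In particular:
\begin{itemize}
\item[(i)] If $x_B<\hat\gamma$, the only best response is $[B,\gamma^*(1+x_B)]$, whatever the other $x_k$ are.
\item[(ii)] If the leader plays $[B,x]$ with $x\ge\hat\gamma$, then $[S_2,\gamma^*]$ is a best response. If $x>\hat\gamma$, no best response uses $B$.
\item[(iii)] If $x_B=0$, then $[B,\gamma^*]$ is a best response, and no best response shares a carrier with the leader.
\end{itemize}
\end{prop}

The main result uses the following notation. Put
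\[
\hat\beta=\frac{\hat\gamma}{1+\gamma^*(1+\hat\gamma)},\qquad
v(\beta)=\frac{a_B\,\eta(\beta)\,(1-\gamma^*\beta)}{1+\gamma^*}\quad(0\le\beta\le\hat\beta).
\]
Let $\beta^*$ maximize $v$ among the solutions in $(0,\hat\beta]$ of
\begin{equation}\label{eq:beta}
(\beta-\gamma^*\beta^2)f'(\beta)=f(\beta),
\end{equation}
and define
\[
V=v(\beta^*),\qquad W=a_B\,\eta(\hat\gamma),\qquad U=a_{S_1}\eta^*,\qquad V^0=v(0)=\frac{a_Bf'(0)}{1+\gamma^*}.
\]
If there is no such $\beta^*$, then $V$ is omitted from all comparisons. When $B_1=B_2$, these are the numbers $V_{B_1}$, $W_{B_1}$, $U_{S_1}$ and $V^0_{B_1}$ of \cite{HWHH}.

\begin{prop}[{Main result; \cite[Props.~2--4]{HWHH}}]\label{prop:main}
In the model of Section~\ref{sec:model}, the following hold.
\begin{itemize}
\item[(a)] If $B_1\ne B_2$, then $([B_1,\gamma^*],[B_2,\gamma^*])$ is an equilibrium.
\item[(b)] If $B_1=B_2$ and $\hat\gamma\le\gamma^*$, then $([B,\gamma^*],[S_2,\gamma^*])$ is an equilibrium.
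\item[(c)] If $B_1=B_2$ and $\hat\gamma>\gamma^*$, let $\Lambda=\max\{V,W,U,V^0\}$. Each row below whose value equals $\Lambda$ is an equilibrium.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c}
\text{value}&\text{leader}&\text{follower}\\\hline
V&\Big[B,\frac{\beta^*(1+\gamma^*)}{1-\gamma^*\beta^*}\Big]&\Big[B,\frac{\gamma^*(1+\beta^*)}{1-\gamma^*\beta^*}\Big]\\
W&[B,\hat\gamma]&[S_2,\gamma^*]\\
U&[S_1,\gamma^*]&[B,\gamma^*]
\end{array}
\]
If $V^0$ is strictly greater than the other values, there is no equilibrium. In that case, for every $\epsilon>0$, the pair $([B,x],[B,\gamma^*(1+x)])$ is an $\epsilon$-equilibrium for all small $x>0$, and the leader's utility tends to $V^0$ as $x\to0$.
\end{itemize}
Thus, whenever an equilibrium exists, there is one in which each user $n$ transmits on a single carrier from $\{B_n,S_n\}$.
\end{prop}

The three rows correspond to sharing $B$, displacing the follower, and leaving $B$ to the follower. If $f'(0)=0$, as for $f(x)=(1-e^{-x})^M$ with $M>1$, then $V^0=0$ and an equilibrium always exists.

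\begin{remark}
In row $W$ the follower is indifferent between $B$ and $S_2$. The leader can break the tie at arbitrarily small cost by raising its power. Lowering it, as suggested in \cite[Remark~2]{HWHH}, would keep the follower on $B$.
\end{remark}

\begin{prop}\label{prop:unique}
Suppose that the gains of each user are pairwise distinct. The equilibrium is unique in cases (a) and (b). It is unique in case (c) if exactly one of $V,W,U$ equals $\Lambda$, provided that $\beta^*$ is unique when this value is $V$.
\end{prop}

The last proviso is needed because each choice of $\beta^*$ then gives an equilibrium.

\section{Performance Evaluation}\label{sec:perf}

\subsection{Spectrum orthogonalization}

Let $G$ be the set of channel gains for which
\[
B_1=B_2\quad\text{and}\quad g_n^{B_n}>(1+\gamma^*)g_n^{S_n}\quad(n=1,2).
\]

\begin{prop}\label{prop:orth}
For gains outside $G$, an equilibrium exists. In every such equilibrium no carrier is shared, and each user has SINR at least $\gamma^*$ on every carrier it uses.
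\end{prop}

\begin{prop}\label{prop:prob}
Suppose that the $K$ gains of each user are i.i.d.\ exponential (Rayleigh fading). Let $r=(1+\gamma^*)\mathcal B(1+\gamma^*,K)$, where $\mathcal B$ is the Beta function. Then $\Pr(G)\le Kr$. If the two users' gains are also independent, then
\[
\Pr(G)=Kr^2\sim\Gamma(2+\gamma^*)^2\,K^{-1-2\gamma^*}\qquad(K\to\infty).
\]
\end{prop}

By Proposition~\ref{prop:orth}, $\Pr(G)$ bounds the probability that a carrier is shared or that no equilibrium exists. For independent users, \cite[Prop.~6]{HWHH} gives the bound $r\big(\frac{K-1}{K}+r\big)$. Since $r<1/K$, this exceeds $Kr^2$. It is therefore a valid bound, although it is not the exact value of $\Pr(G)$ as computed there. For $f(x)=(1-e^{-x})^{100}$ and $K=4$, the old and new bounds are about $5.4\cdot10^{-3}$ and $2.0\cdot10^{-4}$. Product formulas of this kind for $K=2$, with a different threshold, appear in \cite{MCPS,HHH}.

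\subsection{Spectral efficiency}

Take $\sum_k\log_2(1+\gamma_n^k)$ as the spectral efficiency of user $n$ at equilibrium, and count it as zero if no equilibrium exists. By Proposition~\ref{prop:orth}, its mean is at least $(1-\Pr(G))\log_2(1+\gamma^*)$. For independent users under i.i.d.\ Rayleigh fading, this lower bound is $(1-Kr^2)\log_2(1+\gamma^*)$, which exceeds the one in \cite[Prop.~10]{HWHH}.

\section{Conclusion}\label{sec:conc}

The leader's problem has $K$ variables and a discontinuous objective, but it can be solved one carrier at a time. Each yield has a bound that does not depend on the powers used elsewhere, and the utility is an average of the yields. This proves the characterization of \cite{HWHH}. The uniqueness and orthogonalization results come from the cases of equality.

\appendix

\subsection{Proof of Proposition \ref{prop:follower}}
\begin{IEEEproof}
Call $g_2^k/(1+x_k)$ the score of carrier $k$. By \eqref{eq:r2}, a yield of the follower is as large as possible exactly when the score is maximal and $\gamma_2^k=\gamma^*$. The average \eqref{eq:avg} reaches this value exactly when all its terms do. This proves the first assertion.

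The score of $B$ is $g_2^{S_2}(1+\hat\gamma)/(1+x_B)$. Every other score is at most $g_2^{S_2}$, with equality for $S_2$ when $x_{S_2}=0$. This gives (i) and (ii). In (iii), $B$ has the maximal score $g_2^B$, and every carrier used by the leader has a smaller one.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:main}}
\begin{IEEEproof}
By \eqref{eq:avg} and \eqref{eq:r1}, we always have $u_1\le a_{B_1}\eta^*$. The pairs in (a) and (b) attain this bound, and they are admissible by Proposition~\ref{prop:follower}(iii) and (ii). It remains to prove (c).

\emph{The meaning of $v$.} Suppose that $x_B=x\in(0,\hat\gamma]$ and $y_B=\gamma^*(1+x)$. The leader's SINR $\beta$ on $B$ then satisfies
\begin{equation}\label{eq:sub}
\beta=\frac{x}{1+\gamma^*(1+x)},\qquad\text{that is,}\qquad x=\frac{(1+\gamma^*)\beta}{1-\gamma^*\beta}.
\end{equation}
So its yield on $B$ is $a_Bf(\beta)/x=v(\beta)$, and $\beta$ increases from $0$ to $\hat\beta$ as $x$ increases from $0$ to $\hat\gamma$. In particular, $v(\hat\beta)<W$ by \eqref{eq:r1}. Since $v(\beta)$ is a constant multiple of $f(\beta)(1/\beta-\gamma^*)$, equation \eqref{eq:beta} says that $v'(\beta)=0$.

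\emph{The bound.} Take any admissible pair and any carrier $k$ used by the leader. There are three possibilities.
\begin{enumerate}
\item If $k\ne B$, then $\rho_1^k\le a_k\eta(x_k)\le U$ by \eqref{eq:r1}.
\item If $k=B$ and $x_B\ge\hat\gamma$, then $\rho_1^k\le a_B\eta(x_B)\le W$, because $\eta$ decreases beyond $\gamma^*$ and $\hat\gamma>\gamma^*$.
\item If $k=B$ and $x_B<\hat\gamma$, then $\rho_1^k=v(\beta)$ with $0<\beta<\hat\beta$, by Proposition~\ref{prop:follower}(i). Either $v(\beta)<\max\{V^0,W\}$, or $v(\beta)$ is at least as large as both $v(0)$ and $v(\hat\beta)$. In the latter event the continuous function $v$ attains its maximum on $[0,\hat\beta]$ at an interior point. That point solves \eqref{eq:beta}, so $\beta^*$ exists and $v(\beta)\le V$.
\end{enumerate}
Averaging by \eqref{eq:avg}, we get $u_1\le\Lambda$ for every admissible pair. The inequality is strict if only $V^0$ equals $\Lambda$.

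\emph{Attainment.} Rows $U$ and $W$ are admissible by Proposition~\ref{prop:follower}(i) and (ii), and they give the leader $U$ and $W$. If $V=\Lambda$, then $\beta^*<\hat\beta$, since $v(\hat\beta)<W$. The value $x$ that corresponds to $\beta^*$ in \eqref{eq:sub} is then below $\hat\gamma$. Row $V$ is the pair $([B,x],[B,\gamma^*(1+x)])$, which is admissible and gives the leader $V$. Hence every row with value $\Lambda$ is an equilibrium.

Finally, for $0<x<\hat\gamma$, every response rule answers $[B,x]$ with $[B,\gamma^*(1+x)]$. The leader receives $v(\beta)$, which tends to $V^0$ as $x\to0$. If only $V^0$ equals $\Lambda$, the leader's supremum under every rule is therefore $V^0$, and it is not attained. So there is no equilibrium, and these pairs are $\epsilon$-equilibria for small $x$.
\end{IEEEproof}

\subsection{Proof of Propositions \ref{prop:unique} and \ref{prop:orth}}
\begin{IEEEproof}
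Put $\Lambda=a_{B_1}\eta^*$ in cases (a) and (b). We first check that the leader can come arbitrarily close to $\Lambda$ against every response rule. In (a) this follows from Proposition~\ref{prop:follower}(iii). In (c) with $\Lambda\in\{U,V,V^0\}$, the responses used above are forced. In (b), and in (c) with $\Lambda=W$, let the leader play $[B,x]$ with $x\downarrow\max\{\gamma^*,\hat\gamma\}$ and apply Proposition~\ref{prop:follower}(ii).

Every equilibrium therefore has $u_1=\Lambda$. No yield exceeds $\Lambda$, so by \eqref{eq:avg} every carrier $k$ used by the leader has yield exactly $\Lambda$. In (a) and (b), equality in \eqref{eq:r1} forces $a_k=a_{B_1}$, $x_k=\gamma^*$ and $y_k=0$. In (c), the three possibilities above become:
\begin{enumerate}
\item $U=\Lambda$, $k\ne B$, $a_k=a_{S_1}$, $x_k=\gamma^*$ and $y_k=0$.
\item $W=\Lambda$, $k=B$, $x_B=\hat\gamma$ and $y_B=0$.
\item $V=\Lambda$, $k=B$, and the leader's SINR is an interior maximizer of $v$, hence a possible choice of $\beta^*$.
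\end{enumerate}

Under the hypotheses of Proposition~\ref{prop:unique}, these conditions determine the leader's action. In possibility 3 the follower's response is forced. Otherwise the follower avoids the leader's carrier, so it uses its unique best remaining carrier at SINR $\gamma^*$. This proves Proposition~\ref{prop:unique}.

For Proposition~\ref{prop:orth}, cases (a) and (b) are settled by the equality conditions. In (c) we have $g_2^{B_2}>(1+\gamma^*)g_2^{S_2}$, so gains outside $G$ satisfy $a_B\le(1+\gamma^*)a_{S_1}$. Then
\[
v(\beta)<\frac{a_B\eta^*}{1+\gamma^*}\le U\qquad(0\le\beta\le\hat\beta).
\]
Neither $V^0$ nor $V$ equals $\Lambda$. Thus an equilibrium exists, and only possibilities 1 and 2 occur. In both, the leader's carrier is not shared and its SINR is at least $\gamma^*$. The follower's SINR is $\gamma^*$ by Proposition~\ref{prop:follower}.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:prob}}
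\begin{IEEEproof}
Let $c=1+\gamma^*$, and let $E_n^k$ be the event that $g_n^k>c\,g_n^l$ for all $l\ne k$. Scale the gains to have mean one. Conditioning on $g_n^k=t$ and substituting $s=e^{-t/c}$ gives
\[
\Pr(E_n^k)=\int_0^\infty e^{-t}(1-e^{-t/c})^{K-1}\,dt
=c\int_0^1s^{c-1}(1-s)^{K-1}\,ds=r .
\]
The first integral decreases strictly in $c$ and equals $1/K$ at $c=1$, so $r<1/K$. The set $G$ is the disjoint union of the $K$ events $E_1^k\cap E_2^k$. Each has probability at most $r$, and exactly $r^2$ for independent users. The asymptotic formula follows from $\mathcal B(c,K)=\Gamma(c)\Gamma(K)/\Gamma(K+c)\sim\Gamma(c)K^{-c}$.
\end{IEEEproof}

\end{document}
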